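# Matrix-free proximal method for convex composite optimization with overlapping groups

Claude

*Autonomous unpublished manuscript*

**Abstract** Sums of norms over overlapping groups are the standard example of a regularizer whose proximal subproblem is expensive. We show that, up to logarithmic factors, solving this subproblem costs no more than evaluating the regularizer. For any weighted sum of group norms on $\mathbb R^d$ with bounded exponents, a randomized method returns a certified $\varepsilon$-solution after $\mathrm{polylog}(d/\varepsilon)$ gradients and Hessian–vector products of the regularizer and $d\,\mathrm{polylog}(d/\varepsilon)$ further operations. The method never reads the groups. For sliding-window, interval, rectangular and lattice structures its time is nearly linear in $d$, although merely listing the groups can take order $d^2$ operations. The main ingredient is a result of independent interest: a grounded graph Laplacian system, however dense, can be solved with polylogarithmically many matrix–vector products and further work nearly linear in the number of vertices. As a consequence, a smooth convex finite sum with such a regularizer can be minimized at the accelerated variance-reduced rate with $\tilde{\mathcal O}(\varepsilon^{-1/2})$ evaluations of the regularizer.

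**Keywords** Convex composite optimization · Overlapping group lasso · Inexact proximal methods · Matrix-free methods · Laplacian systems · Complexity bound

**Mathematics Subject Classification** 90C25 · 65F08 · 68W20

## 1 Introduction

This paper is concerned with the regularized finite-sum problem

$$
\min_{w\in\mathbb R^d}\ P(w):=f(w)+h(w),\qquad f(w)=\frac1n\sum_{i=1}^n f_i(w), \tag{1.1}
$$

where the $f_i$ are smooth and convex and $h$ is a sum of weighted group norms,

$$
h(w)=\sum_{g\in\mathcal G}h_g(w),\qquad h_g(w)=\Big(\sum_{j=1}^d W_{gj}|w_j|^{p_g}\Big)^{1/p_g}. \tag{1.2}
$$

Here $W$ is a nonnegative matrix and $1\le p_g<\infty$. The support of row $g$ is a group of variables, and the groups may overlap arbitrarily. The choice $p_g=2$ gives the overlapping group lasso. Such regularizers arise in topographic dictionary learning [15], CUR-like factorization [22], selection of contiguous or rectangular patterns [12] and hierarchical model selection [32].

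Proximal methods for (1.1) repeatedly solve the subproblem

$$
\min_{w\in\mathbb R^d}\ q(w):=h(w)+\frac1{2\eta}\|w-y\|^2 . \tag{1.3}
$$

There are finite algorithms for Euclidean norms over tree-structured groups [13] and, through network flows, for $\ell_\infty$ norms [22]. In general (1.3) must be solved iteratively, and this has been a principal motivation for inexact proximal methods [25, 29]. Wang, Wang and Zhang [31] brought this theory to variance-reduced stochastic gradients. They bound the number of component gradients under several tolerance schedules, and they observe that the right schedule depends on the cost of (1.3). That cost is the subject of the present paper.

The usual inner solvers are first-order methods on the dual of (1.3) [7, 21, 25, 31]. They keep one variable for each nonzero entry of $W$, and their general guarantees require a number of sweeps polynomial in the inverse tolerance. Linear rates are known under regularity conditions, with constants depending on the instance [20, 30]. Laplacian solvers were applied to sums of Euclidean norms in [5], again with polynomial dependence on the accuracy. Reformulations and dimension reduction are studied in [2, 24]. For the whole problem (1.1), smoothing [4] and gradient sliding [19] use $\mathcal O(1/\varepsilon)$ sweeps through the groups.

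In many applications even one sweep is far more expensive than evaluating $h$. The groups that select contiguous patterns in a sequence have total size of order $d^2$, while prefix sums evaluate $h$ in $\mathcal O(d)$ operations. For weighted sliding windows of any width, $h$ is evaluated by a fast Fourier transform. So the natural benchmark for (1.3) is the cost of evaluating $h$. A solver that reads the entries of $W$ cannot meet it, even if it runs in linear time.

We show that this benchmark is met up to logarithmic factors (Theorem 4.1). With bounded exponents, (1.3) is solved to high accuracy by polylogarithmically many gradients and Hessian–vector products of $h$, together with $\tilde{\mathcal O}(d)$ operations and memory. Automatic differentiation supplies these derivatives at a constant multiple of the cost of a program for $h$ [10]. The groups enter the bound only through the logarithm of the scale $h(\mathbf 1)$, and no nondegeneracy is assumed. We know of no earlier bound on the number of evaluations that is polylogarithmic in both dimension and accuracy.

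The proof has two parts. The first reduces (1.3) to logarithmically many Laplacian systems by a Newton iteration in the variables $|w_j|^p$. It draws on the classical theory of monotone Newton iterations [23]. Laplacian Newton systems also underlie fast matrix scaling [6].

The second and main part deals with the fact that these Laplacians are dense and available only through products. The solvers of [18, 27] need the list of edges. Conjugate gradients can need $d$ products even on a path, and for general positive definite matrices $\Omega(d)$ products are necessary [3]. The closest earlier result is that of Jambulapati et al. [11]. Their framework recovers a preconditioner for an unknown Laplacian from polylogarithmically many products, but it maintains a weight for every possible edge and takes $\tilde{\mathcal O}(d^2)$ operations. Theorem 3.1 lowers this to $\tilde{\mathcal O}(d)$. Thus solving a Laplacian system is never much harder than multiplying by its matrix.

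As in [11], we alternate between finding a direction that the preconditioner misses and covering it by a graph dominated by the unknown matrix. As in [11, 14], we follow a chain of regularized matrices. The new step is a partition refinement that finds the covering graph without enumerating pairs of vertices (Lemma 3.1). It uses randomly shifted Gaussian hashing [8] and a trace potential of the kind used in robust estimation [9]. The directions are generated as in the cut-matching game [16].

Section 2 presents the Newton method and its basic properties. Section 3 constructs the linear solver. Section 4 gives the complexity bounds for (1.3) and for (1.1), in both the general convex and the strongly convex case. Section 5 treats concrete group structures, and Section 6 concludes.

**Notation** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf 1$ for the vector of ones and $\circ$ for the entrywise product. Powers, absolute values, minima, positive parts and inequalities of vectors are entrywise. The semidefinite order is $\preceq$. A matrix is *SDDM* if it is symmetric positive definite, with nonpositive off-diagonal entries and nonnegative row sums. Operations are counted in exact real arithmetic, including real powers and the drawing of uniform and Gaussian numbers. The symbol $\tilde{\mathcal O}$ hides fixed powers of logarithms.

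## 2 Inexact Newton method for (1.3)

We first specify what the method computes. Recall that $v\in\partial_\varepsilon h(z)$ means $h(w)\ge h(z)+\langle v,w-z\rangle-\varepsilon$ for all $w$.

**Definition 2.1** A point $z$ is an $\hat\varepsilon$-solution of (1.3) if $(y-z)/\eta\in\partial_{\hat\varepsilon}h(z)$.

This is the criterion of [29], and it is a $(0,\hat\varepsilon)$-solution in the terminology of [31]. It implies $q(z)\le\min q+\hat\varepsilon$, so $z$ lies within $\sqrt{2\eta\hat\varepsilon}$ of the exact solution. The definition is unchanged when $(h,\eta,\hat\varepsilon)$ is replaced by $(\eta h,1,\eta\hat\varepsilon)$. In this section we therefore take $\eta=1$ and call the tolerance $\varepsilon$.

We make the following assumption on $h$.

**AS.1** The function $h$ has the form (1.2), no row of $W$ is zero, and a number $p\ge2$ with $1\le p_g\le p$ for all $g$ is known. The only access to $h$ is an *oracle call*, which takes $x>0$ and $v\in\mathbb R^d$ and returns $\nabla h(x)$ and $\nabla^2h(x)v$.

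By homogeneity, an oracle call also gives $h(x)=\langle\nabla h(x),x\rangle$. For $x>0$ and $y\ge0$, put $X=\mathrm{Diag}(x)$ and define

$$
\begin{aligned}
G(x,y)&=x-y+\nabla h(x),\\
\Gamma(x,y)&=\langle x,G(x,y)\rangle=\|x\|^2+h(x)-\langle y,x\rangle,\\
K(x,y)&=\mathrm{Diag}\big(x\circ G(x,y)\big)+\tfrac1pX\big(I+\nabla^2h(x)\big)X .
\end{aligned}
$$

A product with $K(x,y)$ costs one oracle call and $\mathcal O(d)$ operations.

**Algorithm 2.1** Inexact Newton method for (1.3) with $\eta=1$

**Input:** $y\in\mathbb R^d$ and $\varepsilon>0$.

1. Set $x^0=(2\|y\|_\infty+\sqrt\varepsilon)\mathbf 1$ and $\Lambda=\|x^0\|^2+h(x^0)$.
2. Set $T=\lceil3p\ln(2\Lambda/\varepsilon)\rceil$, $\zeta=\varepsilon/(4\Lambda T)$ and $y^k=(1-\zeta)^{k-T}|y|$ for $0\le k\le T$.
3. **For** $k=0,\dots,T-1$:
   - Let $a=x^k\circ G(x^k,y^k)$ and $K=K(x^k,y^k)$.
   - Find $\tilde u$ with $\|\tilde u-K^{-1}a\|_\infty\le\zeta/2$.
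   - Set $x^{k+1}=x^k\circ\big(\mathbf 1-\tilde u/2-\zeta\mathbf 1/4\big)^{1/p}$.

**Output:** $z=\mathrm{sign}(y)\circ\min\{x^T,|y|\}$.

The method keeps $G\ge0$ and drives $\Gamma$ to zero. The slow decrease of $y^k$ absorbs the errors of the linear solves.

**Lemma 2.1** *Under* **AS.1**, *let $x>0$ and $y\ge0$ satisfy $a:=x\circ G(x,y)\ge0$, and let $K=K(x,y)$. Then:*

*(1) $K$ is SDDM, $K\mathbf 1=a+x^2/p$ and $0\le K^{-1}a\le\mathbf 1$. Moreover,*

$$
\tfrac1p\big(\min_jx_j^2\big)I\preceq K\preceq2\big(\|x\|^2+h(x)\big)I. \tag{2.1}
$$

*(2) For every $j$, the function $F_j(s)=s_jG_j(s^{1/p},y)$ is convex on $\{s>0\}$.*

*Proof* Let $\pi_g$ be the probability vector with entries $W_{gj}x_j^{p_g}/h_g(x)^{p_g}$. Differentiation gives

$$
\partial_jh(x)=\sum_gW_{gj}\Big(\frac{x_j}{h_g(x)}\Big)^{p_g-1},\qquad
X\nabla^2h(x)X=\sum_g(p_g-1)h_g(x)\big(\mathrm{Diag}(\pi_g)-\pi_g\pi_g^\top\big). \tag{2.2}
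$$

The last matrix has nonpositive off-diagonal entries and zero row sums, and it lies between $0$ and $(p-1)h(x)I$. Also $a_j\le\Gamma(x,y)\le\|x\|^2+h(x)$. These facts give the SDDM property, the formula for $K\mathbf 1$ and (2.1). The inverse of an SDDM matrix is entrywise nonnegative. Hence $K^{-1}a\ge0$ and $\mathbf 1-K^{-1}a=K^{-1}x^2/p\ge0$.

For (2), put $\gamma_g=(p_g-1)/p$ and $\nu_g(s)=(\sum_kW_{gk}s_k^{p_g/p})^{p/p_g}$. The function $\nu_g$ is concave because $p_g\le p$. By (2.2),

$$
F_j(s)=s_j^{1+1/p}-y_js_j+\sum_gW_{gj}\,s_j^{1+\gamma_g}\nu_g(s)^{-\gamma_g}.
$$

For $\gamma\ge0$, the function $(\alpha,\beta)\mapsto\alpha^{1+\gamma}\beta^{-\gamma}$ is the perspective of a convex function. It is therefore jointly convex, and it is nonincreasing in $\beta$. So every term of $F_j$ is convex. □

The next lemma describes one step with an exact linear solve.

**Lemma 2.2** *In the setting of Lemma 2.1, let $u=K^{-1}a$ and $\hat x=x\circ(\mathbf 1-u/2)^{1/p}$. Then*

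$$
G(\hat x,y)\ge0\qquad\text{and}\qquad\Gamma(\hat x,y)\le\Big(1-\frac3{8p}\Big)\Gamma(x,y).
$$

*Proof* For $0\le t\le1/2$, put $s(t)=x^p\circ(\mathbf 1-tu)$ and $x(t)=s(t)^{1/p}$. We have $F_j(s(0))=x_j^{p-1}a_j$. The derivative of $F_j(s(t))$ at $t=0$ is $-x_j^{p-1}(Ku)_j=-x_j^{p-1}a_j$. Since $s(t)$ is affine in $t$, convexity of $F_j$ yields

$$
(1-tu_j)\,x_j\,G_j(x(t),y)\ge(1-t)a_j . \tag{2.3}
$$

Taking $t=1/2$ gives the first claim.

The gradient of $\Gamma(\cdot,y)$ at $x$ is $G(x,y)+x$. By (2.3), $0\le u\le\mathbf 1$ and $p\ge2$,

$$
\begin{aligned}
-\frac{d}{dt}\Gamma(x(t),y)
&\ge\frac1p\sum_ju_j\Big[(1-t)a_j(1-tu_j)^{1/p-2}+x_j^2(1-tu_j)^{2/p-1}\Big]\\
&\ge\frac{1-t}p\,\langle u,a+x^2/p\rangle .
\end{aligned}
$$

The last inner product equals $\langle u,K\mathbf 1\rangle=\langle a,\mathbf 1\rangle=\Gamma(x,y)$. Integration over $[0,1/2]$ proves the second claim. □

**Lemma 2.3** *Under* **AS.1**, *Algorithm 2.1 returns an $\varepsilon$-solution $z$, and $\|y-z\|_\infty\le h(\mathbf 1)$. Every matrix $K$ in Step 3 is SDDM and satisfies*

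$$
\frac{2\Lambda}{\kappa}I\preceq K\preceq2\Lambda I,\qquad\kappa=p\,(2\Lambda/\varepsilon)^{10}. \tag{2.4}
$$

*Proof* Since $\Lambda\ge\varepsilon$, we have $\zeta T\le1/4$. Hence $y^0\le2|y|\le x^0$ and $G(x^0,y^0)\ge0$.

Suppose that $0<x^k\le x^0$ and $G(x^k,y^k)\ge0$, and let $u$ and $\hat x$ be as in Lemma 2.2. The entries of $\tilde u/2+\zeta\mathbf 1/4-u/2$ lie in $[0,\zeta/2]$, and those of $\mathbf 1-u/2$ are at least $1/2$. Therefore

$$
(1-\zeta)^{1/p}\hat x\le x^{k+1}\le\hat x\le x^k . \tag{2.5}
$$

Each $h_g$ is monotone on nonnegative vectors. So (2.2) and (2.5) give

$$
x^{k+1}+\nabla h(x^{k+1})\ge(1-\zeta)\big(\hat x+\nabla h(\hat x)\big)\ge(1-\zeta)y^k=y^{k+1},
$$

which continues the induction. Using $\langle y^k,\hat x\rangle\le\|x^0\|^2\le\Lambda$, we also obtain

$$
\Gamma(x^{k+1},y^{k+1})\le\|\hat x\|^2+h(\hat x)-(1-\zeta)^2\langle y^k,\hat x\rangle
\le\Big(1-\frac3{8p}\Big)\Gamma(x^k,y^k)+2\zeta\Lambda .
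$$

Consequently $\Gamma(x^T,|y|)\le e^{-3T/(8p)}\Lambda+2\zeta\Lambda T\le\varepsilon$.

Write $x=x^T$ and $v=y-z$. Then $|v|=(|y|-x)_+\le\nabla h(x)$. As $h$ is convex and positively homogeneous,

$$
\langle v,w\rangle\le\langle\nabla h(x),|w|\rangle\le h(w)\qquad\text{for all }w.
$$

In particular $\|v\|_\infty\le h(\mathbf 1)$. Furthermore $h(z)\le h(x)$ and $\langle v,z\rangle=\langle(|y|-x)_+,x\rangle\ge\langle|y|-x,x\rangle$. Thus $h(z)-\langle v,z\rangle\le\Gamma(x,|y|)\le\varepsilon$, and $v\in\partial_\varepsilon h(z)$ follows.

Finally, (2.5) gives $x^{k+1}\ge4^{-1/p}x^k$. For $k<T$ this implies $(x_j^k)^2\ge\varepsilon\,16^{-k/p}\ge\varepsilon(2\Lambda/\varepsilon)^{-9}$. Now (2.4) follows from (2.1). □

## 3 Complexity properties for the linear systems

In this section $K$ is an arbitrary $d\times d$ SDDM matrix, available only through products $v\mapsto Kv$. After scaling, we assume

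$$
I\preceq K\preceq\kappa I \tag{3.1}
$$

with $\kappa$ known. Put $\ell=\lceil C\ln(2d\kappa)\rceil$, where $C$ is a sufficiently large absolute constant. All implied constants in this section are absolute and independent of $C$. We call a probability *negligible* if it is at most $\ell^{\mathcal O(1)}e^{-\ell/32}$.

Adjoin an index $0$, with the convention $v_0=0$ for every $v\in\mathbb R^d$. For a pair $e=\{j,k\}$ with $0\le j<k\le d$, define $b_e$ by $\langle b_e,v\rangle=v_k-v_j$. A *graph matrix* is a nonnegative combination of the matrices $b_eb_e^\top$, and its *weight* is the sum of the coefficients. In particular,

$$
K=\sum_ec_eb_eb_e^\top
$$

with unknown $c_e\ge0$. For a set $E$ of pairs, write $Q_E=\sum_{e\in E}b_eb_e^\top$. A *biclique matrix* is a nonnegative multiple of $Q_E$, where $E$ is a union of vertex-disjoint complete bipartite graphs. It can be stored and multiplied by a vector in $\mathcal O(d)$ operations, using the sum of the entries on each side of each bipartite graph.

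Our goal is an operator $S$ such that

$$
\tfrac12I\preceq S^\top KS\preceq I. \tag{3.2}
$$

Lemmas 3.1–3.3 assume that such an $S$ is given and convert it into a short explicit approximation of $K$. Theorem 3.1 then removes the assumption by induction. Note that (3.2) is equivalent to $\frac12K^{-1}\preceq SS^\top\preceq K^{-1}$, so

$$
\frac1{2\kappa}\le\|S^\top b_e\|^2\le2\qquad\text{for every pair }e. \tag{3.3}
$$

A *sketch* of a $d\times d$ operator $R$ consists of the vectors $z^i=Rg^i$, $i=1,\dots,\ell$, for fresh independent standard Gaussian vectors $g^i$. It is *accurate* if

$$
\frac12\operatorname{tr}(R^\top HR)\le\frac1\ell\sum_{i=1}^\ell\langle z^i,Hz^i\rangle\le2\operatorname{tr}(R^\top HR)\quad\text{for every graph matrix }H. \tag{3.4}
$$

It suffices to check (3.4) for the at most $d^2$ matrices $H=b_eb_e^\top$. By the $\chi^2$ tail bound, a sketch is inaccurate with probability at most $2d^2e^{-\ell/16}\le e^{-\ell/32}$, conditionally on the past. An accurate sketch satisfies (3.4) even for a matrix $H$ chosen after the sketch is seen.

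Given disjoint nonempty sets $\mathcal A,\mathcal B\subseteq\{0,\dots,d\}$, let $c(\mathcal A,\mathcal B)$ be the sum of the $c_e$ over the pairs joining them. The following algorithm looks for a biclique matrix on these pairs that has comparable weight and is dominated by $2K$. Its pairs need not be edges of $K$.

**Algorithm 3.1** Partition refinement

**Input:** $S$, $\mathcal A$ and $\mathcal B$. Start with the partition of $\mathcal A\cup\mathcal B$ that has a single cell.

**Repeat** at most $4\ell^2$ times:

1. Let $E$ be the set of pairs that join $\mathcal A$ to $\mathcal B$ within a cell. If $E=\emptyset$, stop.
2. With $M=S^\top Q_ES$, draw a sketch $z^1,\dots,z^\ell$ of $SM^\ell$ and compute
$$
\hat\Phi=\frac1\ell\sum_i\langle z^i,Q_Ez^i\rangle,\qquad\lambda=(2\hat\Phi)^{1/(2\ell+1)},\qquad\omega=\Big(\frac{\hat\Phi}{8|E|}\Big)^{1/2}.
$$
3. Record the candidate $Q_E/\lambda$.
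4. Draw independent uniform $\xi_1,\dots,\xi_\ell\in[0,1)$. Split every cell, keeping two indices together exactly when they have the same key. The key of $j$ is $\big(\lfloor z_j^i/\omega+\xi_i\rfloor\big)_{i=1}^\ell$.

**Output:** the recorded candidates.

The set $E$ is represented by the partition, and $M$ is used only as an operator. A run therefore takes $\ell^{\mathcal O(1)}$ products with $S$ and $S^\top$ and $d\,\ell^{\mathcal O(1)}$ other operations.

**Lemma 3.1** *Assume (3.1) and (3.2). If all sketches in Algorithm 3.1 are accurate, then every candidate $H$ satisfies $S^\top HS\preceq I$. With probability at least $1/2$, all sketches are accurate and some candidate has weight at least $2^{-14}\ell^{-6}c(\mathcal A,\mathcal B)$.*

*Proof* Put $V=c(\mathcal A,\mathcal B)$. Consider a round with an accurate sketch, and let $\Phi=\operatorname{tr}M^{2\ell+1}$. By (3.4), $\Phi/2\le\hat\Phi\le2\Phi$. Hence

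$$
\Phi\le\lambda^{2\ell+1}\le4\Phi,\qquad\frac{\Phi}{16|E|}\le\omega^2\le\frac{\Phi}{4|E|}. \tag{3.5}
$$

In particular $\|M\|\le\lambda$, which is the first claim. Hölder's inequality and (3.5) also give

$$
\operatorname{tr}M^{2\ell}\le\Phi\,(d/\Phi)^{1/(2\ell+1)}\le(4d)^{1/(2\ell+1)}\Phi/\lambda\le2\Phi/\lambda . \tag{3.6}
$$

We first show that the round halves $\Phi$. Let $E'\subseteq E$ be the set of surviving pairs and put $M'=S^\top Q_{E'}S$, so that $0\preceq M'\preceq M$. If $v$ is a unit eigenvector of $M'$ with eigenvalue $\sigma$, Jensen's inequality gives

$$
\langle v,M^{2\ell}v\rangle\ge\langle v,Mv\rangle^{2\ell}\ge\sigma^{2\ell}.
$$

Multiplying by $\sigma$ and summing over an eigenbasis yields $\operatorname{tr}(M')^{2\ell+1}\le\operatorname{tr}(M^{2\ell}M')$. Every $e\in E'$ satisfies $|\langle b_e,z^i\rangle|\le\omega$ for all $i$. So (3.4) with $H=Q_{E'}$, together with (3.5), gives

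$$
\operatorname{tr}(M')^{2\ell+1}\le\operatorname{tr}(M^{2\ell}M')\le2|E'|\,\omega^2\le\Phi/2 .
$$

By (3.3), whenever $E$ is nonempty,

$$
(2\kappa)^{-(2\ell+1)}\le\Phi\le(2d^2)^{2\ell+1}.
$$

The ratio of these bounds is less than $2^{4\ell^2}$. Thus, if all sketches are accurate, every pair joining $\mathcal A$ to $\mathcal B$ has been separated by the end of the run.

We next show that a round cannot separate much of the weight of $K$ unless its candidate is heavy. Let $\rho=|E|/\lambda$ be the weight of the candidate, and call $\sum_{e\in E\setminus E'}c_e$ the loss of the round. The shift $\xi_i$ separates $e$ with probability at most $|\langle b_e,z^i\rangle|/\omega$. Conditionally on the past and on an accurate sketch, the expected loss is therefore at most

$$
\begin{aligned}
\frac1\omega\sum_i\sum_{e\in E}c_e|\langle b_e,z^i\rangle|
&\le\frac1\omega\Big(\ell V\sum_i\langle z^i,Kz^i\rangle\Big)^{1/2}\\
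&\le\frac1\omega\big(2\ell^2V\operatorname{tr}M^{2\ell}\big)^{1/2}\le8\ell\sqrt{V\rho}.
\end{aligned}
$$

The three steps use the Cauchy–Schwarz inequality, then (3.4) and (3.2), and then (3.5) and (3.6).

We may assume $V>0$. If round $r$ takes place and its sketch is accurate, let $Z_r$ be its loss divided by $8\ell\sqrt{V\rho}$. Otherwise let $Z_r=0$. Then $\mathbb E[Z_r]\le1$, so $\sum_rZ_r\le16\ell^2$ with probability at least $3/4$. All sketches are accurate with probability at least $1-4\ell^2e^{-\ell/32}\ge3/4$.

When both events occur, the losses add up to $V$. The largest candidate weight $\rho_{\max}$ then satisfies $V\le128\,\ell^3\sqrt{V\rho_{\max}}$, which proves the lemma. □

We now pass from a pair of sets to an arbitrary direction.

**Lemma 3.2** *Assume (3.1) and (3.2), and let $v\in\mathbb R^d$. With $\ell^{\mathcal O(1)}$ products with $S$ and $S^\top$ and $d\,\ell^{\mathcal O(1)}$ other operations, one can find a biclique matrix $H$ such that, except with negligible probability,*

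$$
S^\top HS\preceq I\qquad\text{and}\qquad\langle v,Hv\rangle\ge2^{-23}\ell^{-7}\langle v,Kv\rangle .
$$

*Proof* If $v=0$, take $H=0$. Otherwise assume $\|v\|=1$, so that $\langle v,Kv\rangle\ge1$ and $|\langle b_e,v\rangle|\le2$ for all $e$.

For each scale $r=2^{-i}$ with $1\le i\le\lceil\log_2(d\kappa)\rceil+2$, give the index $j$ the label $\lfloor v_j/r\rfloor\bmod6$. There are nine unordered pairs of labels that differ by $2$, $3$ or $4$ modulo $6$. Each defines two label classes $\mathcal A$ and $\mathcal B$. After discarding empty classes, we have at most $9\ell$ triples $(r,\mathcal A,\mathcal B)$, with two properties:

- Every pair $e$ joining $\mathcal A$ to $\mathcal B$ has $|\langle b_e,v\rangle|\ge r$.
- Every pair $e$ with $2r<|\langle b_e,v\rangle|\le4r$ joins the two sets of some triple at scale $r$.

The pairs outside all these ranges have $|\langle b_e,v\rangle|\le1/(2d\kappa)$. Since $\sum_ec_e\le\operatorname{tr}K\le d\kappa$, they contribute at most half of $\langle v,Kv\rangle$. Hence

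$$
\tfrac12\langle v,Kv\rangle\le\sum_{(r,\mathcal A,\mathcal B)}16r^2c(\mathcal A,\mathcal B),
$$

and some triple satisfies $r^2c(\mathcal A,\mathcal B)\ge\langle v,Kv\rangle/(288\ell)$.

Run Algorithm 3.1 independently $\ell$ times for every triple, and return the candidate with the largest $\langle v,Hv\rangle$. Except with negligible probability, all sketches are accurate and some run for the above triple attains the weight in Lemma 3.1. For that candidate, $\langle v,Hv\rangle$ is at least $r^2$ times its weight. The bound follows. □

**Lemma 3.3** *Assume (3.1) and (3.2), and put $J=2^{26}\ell^9$. With $\ell^{\mathcal O(1)}$ products with $K$, $S$ and $S^\top$ and $d\,\ell^{\mathcal O(1)}$ other operations, one can find a sum $H$ of $J$ biclique matrices such that, except with negligible probability,*

$$
\frac1{4J}K\preceq H\preceq2JK. \tag{3.7}
$$

*Proof* Let $Y_0=I$. For $t=1,\dots,J$, draw a sketch of $SY_{t-1}$ and choose the sketch vector $v$ with the largest $\langle v,Kv\rangle$. Apply Lemma 3.2 to $v$ to obtain $H_t$, and set

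$$
\bar H_t=S^\top H_tS,\qquad Y_t=(I-\bar H_t)Y_{t-1}.
$$

The operator $Y_t$ is kept as a product, so the cost is as stated.

Suppose that all sketches are accurate and all applications of Lemma 3.2 succeed. Then (3.4) and (3.2) give $\langle v,Kv\rangle\ge\frac14\|Y_{t-1}\|_F^2$. Applying (3.4) to $H_t$ gives

$$
\operatorname{tr}(Y_{t-1}^\top\bar H_tY_{t-1})\ge\frac1{2\ell}\langle v,H_tv\rangle\ge2^{-26}\ell^{-8}\|Y_{t-1}\|_F^2 .
$$

Since $0\preceq\bar H_t\preceq I$, we have $(I-\bar H_t)^2\preceq I-\bar H_t$. Therefore

$$
\|Y_t\|_F^2\le(1-2^{-26}\ell^{-8})\|Y_{t-1}\|_F^2,
$$

and so $\|Y_J\|_F^2\le de^{-\ell}\le1/4$.

Next use the identity

$$
I-Y_J=\sum_{t=1}^J(I-\bar H_J)\cdots(I-\bar H_{t+1})\bar H_t,
$$

in which all factors $I-\bar H_i$ have norm at most one. For every unit vector $u$,

$$
\frac12\le\|u-Y_Ju\|\le\sum_t\|\bar H_tu\|\le\Big(J\sum_t\langle u,\bar H_tu\rangle\Big)^{1/2}.
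$$

Thus $H=\sum_tH_t$ satisfies $\frac1{4J}I\preceq S^\top HS\preceq JI$. Together with (3.2), this is (3.7). □

To invert $H$ approximately, we use two published results on explicitly given graphs. Each holds with probability at least $1-\delta$.

**(F1)** ([26], with the matrix Chernoff bound of [28]) In a connected weighted graph on $k$ vertices, sample $\mathcal O(k\log(k/\delta))$ edges independently, with probabilities proportional to weight times effective resistance. After unbiased reweighting, the sampled Laplacian lies between $1/2$ and $3/2$ times the original one.

**(F2)** ([18]) Let $H'$ be a positive definite graph matrix with $m$ nonzero coefficients. In $m\log^{\mathcal O(1)}(2d/\delta)$ operations one can construct a $d\times d$ matrix $U$ with $\frac12H'\preceq UU^\top\preceq\frac32H'$. Products with $U^{-1}$ and $U^{-\top}$ obey the same cost bound.

The result in [18] is stated as a sparse approximate Cholesky factorization of the Laplacian on $\{0,\dots,d\}$. To obtain (F2), delete the zero column of the factor and its row $0$. The columns of the factor sum to zero. So $Ux=b$ is solved by appending the entry $-\sum_jb_j$ to $b$ and performing forward substitution. The transposed steps apply $U^{-\top}$.

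**Theorem 3.1** *There are an absolute constant $c$ and a randomized algorithm with the following property. Given product access to an SDDM matrix $K$ satisfying (3.1), a vector $b$ and $0<\delta\le1/2$, the algorithm returns $u$ with $\|Ku-b\|\le\delta\|b\|$. In expectation it uses*

$$
\mathcal O\big(\log^c(2d\kappa)\log(1/\delta)\big)
$$

*products with $K$, and $d$ times as many other operations. Its memory is $\mathcal O(d\log^c(2d\kappa))$.*

*Proof* Put $m=\lceil\log_2\kappa\rceil$ and

$$
K_i=(1-2^{-i})K+2^{-i}\kappa I\quad(0\le i\le m),\qquad K_{m+1}=K.
$$

Every $K_i$ is SDDM, satisfies (3.1), and can be applied with one product with $K$. Moreover, $\frac12K_i\preceq K_{i+1}\preceq K_i$. We construct operators $S_i$ satisfying (3.2) for $K_i$, starting from $S_0=\kappa^{-1/2}I$.

Given $S_i$, apply Lemma 3.3 to $K_i$ to obtain $H$. Apply (F1), with failure probability $e^{-\ell}$, to each complete bipartite graph in $H$. By symmetry its edges have equal effective resistance, so the sampling is uniform and no edges need to be listed. The result is a graph matrix $H'$ with $\mathcal O(d\ell J)$ nonzero coefficients.

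Apply (F2) to $H'$, also with failure probability $e^{-\ell}$. Except with negligible probability,

$$
\frac1{16J}K_i\preceq UU^\top\preceq5JK_i .
$$

Set $F=(16J)^{-1/2}U^{-\top}$ and $\alpha=1/(160J^2)$. Then $A=F^\top K_{i+1}F$ has its spectrum in $[\alpha,1]$. Define

$$
\psi(t)=\sum_{k=0}^{N-1}\binom{2k}{k}4^{-k}(1-t)^k,\qquad N=\lceil\alpha^{-1}\ln(4/\alpha)\rceil .
$$

This is a truncation of the Taylor series of $t^{-1/2}$, whose coefficients lie in $[0,1]$. For $t\in[\alpha,1]$ we have

$$
0\le t^{-1/2}-\psi(t)\le(1-t)^N/t\le1/4,
$$

and hence $9/16\le t\,\psi(t)^2\le1$. So $S_{i+1}=F\psi(A)$ satisfies (3.2) for $K_{i+1}$.

A product with $S_{i+1}$ or its transpose uses $\ell^{\mathcal O(1)}$ products with $K$ and $d\,\ell^{\mathcal O(1)}$ other operations. It does not use $S_i$, because $U$ is stored explicitly. The costs of the $m+1\le\ell$ stages therefore add, and the whole construction obeys bounds of the same form. Its failure probability is negligible, and hence at most $1/2$ when $C$ is large enough.

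With $S=S_{m+1}$, iterate $u\leftarrow u+SS^\top(b-Ku)$ from $u=0$. By (3.2), each step at least halves the error in the norm $\langle\cdot,K\cdot\rangle^{1/2}$. After $\lceil\log_2(\sqrt\kappa/\delta)\rceil$ steps, $\|Ku-b\|\le\delta\|b\|$.

This inequality is checked with one more product. If it fails, or if the construction breaks down or exceeds its operation bound, start again with fresh randomness. The expected number of attempts is at most two. □

**Remark 3.1** The algorithm does not rely on taking integer parts of huge numbers. For an accurate sketch, (3.3)–(3.5) bound $|z^i_j|/\omega$ by a polynomial in $d\kappa$, and the same holds for $|v_j|/r$ in Lemma 3.2. Each integer part can thus be found with $\mathcal O(\ell)$ comparisons.

## 4 Complexity properties for the composite problem

We can now prove the main result, for a general proximal parameter $\eta$.

**Theorem 4.1** *Under* **AS.1**, *let $y\in\mathbb R^d$, $\eta>0$ and $\hat\varepsilon>0$, and put*

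$$
\chi=pd\Big(2+\frac{\|y\|_\infty^2}{\eta\hat\varepsilon}+\frac{\eta\,h(\mathbf 1)^2}{\hat\varepsilon}\Big).
$$

*There is a randomized algorithm whose output $z$ is always an $\hat\varepsilon$-solution of (1.3) with $\|y-z\|_\infty\le\eta h(\mathbf 1)$. In expectation it uses*

$$
\mathcal O(p\log^c\chi)\ \text{ oracle calls}\qquad\text{and}\qquad\mathcal O(pd\log^c\chi)\ \text{ other operations},
$$

*and its memory is $\mathcal O(d\log^c\chi)$. The exponent $c$ and the implied constants are absolute.*

*Proof* Apply Algorithm 2.1 to $\eta h$ with $\varepsilon=\eta\hat\varepsilon$. Correctness follows from Lemma 2.3. With $\beta=2\|y\|_\infty+\sqrt\varepsilon$, we have

$$
\Lambda=d\beta^2+\eta\beta h(\mathbf 1)\le(d+1)\beta^2+\eta^2h(\mathbf 1)^2,
$$

so $\Lambda/\varepsilon=\mathcal O(\chi)$. Hence $T=\mathcal O(p\log\chi)$, and both $1/\zeta$ and the number $\kappa$ in (2.4) are bounded by polynomials in $\chi$.

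In each iteration, apply Theorem 3.1 to the system $Ku=a$, multiplied by $\kappa/(2\Lambda)$, with $\delta=\zeta/\kappa$. Since $\|a\|\le\langle a,\mathbf 1\rangle\le\Lambda$, the result satisfies

$$
\|\tilde u-K^{-1}a\|\le\frac{\kappa}{2\Lambda}\,\delta\|a\|\le\frac\zeta2,
$$

as required. Each product with $K$ takes one oracle call and $\mathcal O(d)$ operations. Summing over the $T$ iterations proves the bounds. □

**Remark 4.1** In the two-tolerance criterion of [31], the output has $\bar\varepsilon=0$. The term responsible for the loss in the exponent discussed in [31, Remark 4.3] is therefore absent. The choice of a tolerance schedule also becomes a minor matter, since any polynomial tightening changes the cost bound in Theorem 4.1 only by a constant factor.

We turn to (1.1), under the usual assumption.

**AS.2** Each $f_i$ is convex with an $L$-Lipschitz gradient, and $P$ has a minimizer $w_*$ with value $P^*$.

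The outer method below is a mini-batch variant of Katyusha [1] with random snapshots as in [17]. Its analysis follows those papers. We include it to account for the inexact steps and their cost.

**Algorithm 4.1** Accelerated inexact Prox-SG method for (1.1)–(1.2)

**Input:** $w_0$, $N$ and $\hat\varepsilon$. Set $z_0=\tilde w_0=w_0$, $m=\lceil\sqrt n\rceil$ and $\tau=1/(2m)$.

**For** $k=0,\dots,N-1$:

1. Set $\theta_k=4/(k+8)$, $\eta_k=1/(3L\theta_k)$ and $\bar w_k=\theta_kz_k+\tau\tilde w_k+(1-\theta_k-\tau)w_k$.
2. Draw independent uniform indices $i_1,\dots,i_m$ and set
$$
v_k=\nabla f(\tilde w_k)+\frac1m\sum_{r=1}^m\big(\nabla f_{i_r}(\bar w_k)-\nabla f_{i_r}(\tilde w_k)\big).
$$
3. By Theorem 4.1, compute an $\hat\varepsilon$-solution $z_{k+1}$ of (1.3) with $\eta=\eta_k$ and $y=z_k-\eta_kv_k$.
4. Set $w_{k+1}=\bar w_k+\theta_k(z_{k+1}-z_k)$.
5. Independently, set $\tilde w_{k+1}=w_k$ with probability $\tau+\theta_k/2$, and $\tilde w_{k+1}=\tilde w_k$ otherwise. Recompute the full gradient only in the first case.

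**Output:** $w_N$.

**Theorem 4.2** *Under* **AS.1** *and* **AS.2**, *the following hold.*

*(1) Let $D\ge P(w_0)-P^*+L\|w_0-w_*\|^2$ and $0<\varepsilon\le D$. With $N=\lceil14\sqrt{D/\varepsilon}\rceil$ and $\hat\varepsilon=\varepsilon/8$, Algorithm 4.1 gives $\mathbb E[P(w_N)]-P^*\le\varepsilon$. The expected numbers of component gradients and of oracle calls are, respectively,*

$$
\mathcal O\big(n\log(2D/\varepsilon)+\sqrt{nD/\varepsilon}\big)\qquad\text{and}\qquad\tilde{\mathcal O}\big(p\sqrt{D/\varepsilon}\big).
$$

*(2) If $f$ is also $\mu$-strongly convex, restarting reaches the same accuracy with $\tilde{\mathcal O}(n+\sqrt{nL/\mu})$ component gradients and $\tilde{\mathcal O}(p\sqrt{L/\mu})$ oracle calls in expectation.*

*In both cases the remaining work is at most $\mathcal O(d)$ times the sum of the two bounds. The hidden logarithms involve $p$, $d$, $D/\varepsilon$, $L\|w_*\|^2/\varepsilon$, $h(\mathbf 1)^2/(L\varepsilon)$ and, in (2), $L/\mu$.*

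*Proof* Fix an iteration, drop the index $k$, and mark the new iterates by $+$. Put $e=v-\nabla f(\bar w)$. Conditionally on the past, $\mathbb E[e]=0$. Independence of the samples, convexity and smoothness give

$$
\mathbb E\|e\|^2\le\frac1{mn}\sum_i\|\nabla f_i(\bar w)-\nabla f_i(\tilde w)\|^2
\le4L\tau\big(f(\tilde w)-f(\bar w)-\langle\nabla f(\bar w),\tilde w-\bar w\rangle\big). \tag{4.1}
$$

Smoothness with Young's inequality, Definition 2.1 and convexity of $h$ give, respectively,

$$
\begin{aligned}
f(w^+)&\le f(\bar w)+\theta\langle v,z^+-z\rangle+\tfrac32L\theta^2\|z^+-z\|^2+\|e\|^2/(4L),\\
\theta h(z^+)&\le\theta h(w_*)+\theta\langle v,w_*-z^+\rangle+\theta\hat\varepsilon\\
&\qquad+\tfrac32L\theta^2\big(\|z-w_*\|^2-\|z^+-w_*\|^2-\|z^+-z\|^2\big),\\
h(w^+)&\le\theta h(z^+)+\tau h(\tilde w)+(1-\theta-\tau)h(w).
\end{aligned}
$$

Add these inequalities, take conditional expectations and insert (4.1). The vector multiplying $\nabla f(\bar w)$ is

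$$
\theta(w_*-z)-\tau(\tilde w-\bar w)=\theta(w_*-\bar w)+(1-\theta-\tau)(w-\bar w).
$$

With $\Delta=P-P^*$, convexity of $f$ therefore yields

$$
\mathbb E[\Delta(w^+)]\le(1-\theta-\tau)\Delta(w)+\tau\Delta(\tilde w)+\tfrac32L\theta^2\big(\|z-w_*\|^2-\mathbb E\|z^+-w_*\|^2\big)+\theta\hat\varepsilon .
$$

Let $\Psi_k=\mathbb E[\Delta(w_k)+\Delta(\tilde w_k)]$ and $r_k=\mathbb E\|z_k-w_*\|^2$, now with total expectations. Step 5 gives

$$
\Psi_{k+1}\le(1-\theta_k/2)\Psi_k+\tfrac32L\theta_k^2(r_k-r_{k+1})+\theta_k\hat\varepsilon .
$$

Multiply by $(k+8)^2$, use $(k+8)(k+6)\le(k+7)^2$, and sum. For every $k\le N$,

$$
(k+7)^2\Psi_k+24Lr_k\le98\Delta(w_0)+24Lr_0+4(k+7)^2\hat\varepsilon . \tag{4.2}
$$

This proves the accuracy claim in (1). The expected number of component gradients is at most

$$
n+2mN+n\sum_{k<N}(\tau+\theta_k/2)=\mathcal O(N\sqrt n+n\log N).
$$

By (4.2), $r_k=\mathcal O(D/L)$ for all $k\le N$. By Theorem 4.1, the center $y$ of subproblem $k$ satisfies $\|y\|_\infty\le\|z_{k+1}\|+\eta_kh(\mathbf 1)$. Also $2/(3L)\le\eta_k=\mathcal O(N/L)$. So the expectation of the parameter $\chi$ of each subproblem is polynomial in the listed quantities. Jensen's inequality for the concave function $t\mapsto\ln^c(e^c+t)$ now bounds the expected cost of each subproblem by $\tilde{\mathcal O}(p)$ oracle calls and $\tilde{\mathcal O}(pd)$ operations.

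For (2), use $r_0\le2\Delta(w_0)/\mu$ and take $N=\lceil18\sqrt{L/\mu}\rceil$ and $\hat\varepsilon=\varepsilon/16$. Then (4.2) gives $\mathbb E[\Delta(w_N)]\le\Delta(w_0)/2+\varepsilon/4$. Hence $\lceil\log_2(2D/\varepsilon)\rceil$ runs suffice, each started from the previous output. Throughout these runs (4.2) gives $r_k=\mathcal O(D/\mu)$, and the costs are bounded as before. □

## 5 Examples

Suppose that all groups have a common exponent $p_g=\sigma$. With $\nu=(Wx^\sigma)^{1/\sigma}$, formula (2.2) becomes

$$
\begin{aligned}
\nabla h(x)&=x^{\sigma-1}\circ W^\top\nu^{1-\sigma},\\
\nabla^2h(x)v&=(\sigma-1)\Big[x^{-1}\circ\nabla h(x)\circ v-x^{\sigma-1}\circ W^\top\big(\nu^{1-2\sigma}\circ W(x^{\sigma-1}\circ v)\big)\Big].
\end{aligned}
$$

An oracle call thus needs two products with $W$, two with $W^\top$ and $\mathcal O(d+|\mathcal G|)$ other operations. The following table compares this cost with the number of nonzero entries of $W$.

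| Groups | Nonzero entries of $W$ | Cost of an oracle call |
|---|---|---|
| Cyclic sliding windows with a common profile of $k$ weights, as in [15] | $dk$ | $\mathcal O(d\log d)$, by FFT |
| All prefixes and suffixes of a sequence [12] | $\Theta(d^2)$ | $\mathcal O(d)$, by prefix sums |
| Axis-parallel half-planes of a square image [12] | $\Theta(d^{3/2})$ | $\mathcal O(d)$, by prefix sums |
| Descendant groups [32] in the lattice of subsets of $\log_2d$ factors | $d^{\log_23}$ | $\mathcal O(d\log d)$, by summing over one factor at a time |
| Rows and columns of a matrix [22, 31] | $2d$ | $\mathcal O(d)$ |

For fixed $\sigma$, Theorem 4.1 solves (1.3) in $\tilde{\mathcal O}(d)$ operations in every row of the table. This remains true with arbitrary additional weights on the groups and on the coordinates, which only rescale $W$ diagonally. It also holds for the sum of a bounded number of such families.

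For an arbitrary list of groups, an oracle call is one pass through the list with $\mathcal O(d)$ working memory. The subproblem is then solved in polylogarithmically many passes with $\tilde{\mathcal O}(d)$ memory, however long the list is.

## 6 Conclusion

For overlapping group norms with bounded exponents, a high-accuracy proximal step costs polylogarithmically many evaluations of the regularizer and nearly linear work in the dimension. The reason is that the subproblem reduces to a few Laplacian systems, and such systems can be solved almost as cheaply as their matrices can be applied. In the finite-sum problem, the nonsmooth regularizer is then evaluated only $\tilde{\mathcal O}(\varepsilon^{-1/2})$ times, or $\tilde{\mathcal O}(\sqrt{L/\mu})$ times under strong convexity.

These are complexity results in exact arithmetic. The powers of the logarithms in Section 3 are large, and we have neither analyzed rounding errors nor run numerical experiments. The bounds grow with the largest exponent and do not cover $\ell_\infty$ groups.
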